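# A SHORT PROOF OF THE CONVERGENCE CRITERION FOR GENERALIZED SOR-LIKE METHODS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Feng and Shao gave necessary and sufficient conditions for the convergence of generalized SOR-like methods for saddle point problems whose preconditioned Schur complement has real eigenvalues of one sign. We derive these conditions from one block determinant and the sum and product of the roots of a quadratic. No eigenvectors, exceptional eigenvalues or unit-disc root test are needed. The original statement requires the restriction $0<\omega<2$ on the relaxation parameter, as small examples show. Our proof gives the exact criterion for every real $\omega$ and for real eigenvalues of arbitrary signs.

AMS Mathematics Subject Classification: 65F10

Key words and phrases: saddle point problems; generalized SOR-like method; Richardson iteration; convergence

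## 1. Introduction

Consider the saddle point problem

$$K\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}b\\q\end{pmatrix},\qquad K=\begin{pmatrix}A&B\\B^T&0\end{pmatrix},\tag{1}$$

with $A\in\mathbb R^{m\times m}$ symmetric positive definite and $B\in\mathbb R^{m\times n}$ of rank $n\le m$. Such systems come from equality-constrained minimization and from discretizations of incompressible flow. Golub, Wu and Yuan [3] introduced the SOR-like method for (1), and Bai, Parlett and Wang [1] and Shao, Shen, Li and Zhang [7] extended it with further parameters. Feng and Shao [2] studied the family considered here and characterized its convergence in their Theorems 2 and 3. Later work on optimal parameters for related families includes that of Louka and Missirlis [6] and Huang and Wang [5].

The usual convergence proof, found in [1, 2, 3], has three stages. The eigenvector equations of the iteration matrix are first reduced to a quadratic relation, with separate attention to the values $1$ and $1-\omega$. Young's test [9] for the roots of a quadratic to lie in the unit disc is then applied. Finally, the resulting inequalities with absolute values are solved.

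This paper works instead with the inverse of the preconditioned coefficient matrix. Its eigenvalues do not depend on $\omega$, and one determinant gives all of them. Convergence means that they lie on the appropriate side of the line $\operatorname{Re}z=\omega/2$. The criterion then says that a sum and a product are positive.

The ingredients are classical. The half-plane condition is the convergence condition for Richardson iteration, and the view of AOR as an extrapolated method goes back to Hadjidimos [4]. A passage from the disc to a half-plane also appears in the proof of the Ostrowski–Reich theorem in [8, §8.3]. The sum-and-product observation is the quadratic case of the Routh–Hurwitz criterion. Our contribution is to combine them into a shorter proof of the theorem of [2] and to correct its range of parameters. We do not claim the convergence region for $0<\omega<2$ as new.

Section 2 describes the method and proves the criterion. Section 3 gives examples showing why the range of $\omega$ matters.

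## 2. The generalized SOR-like method

Let $Q\in\mathbb R^{n\times n}$ be nonsingular, and let $\alpha,\beta,r,\omega$ be real, with $h=\alpha+\beta\ne0$. The method of [2] uses the splitting $K=D-L-U$, where

$$D=\begin{pmatrix}A&0\\0&hQ\end{pmatrix},\quad L=\begin{pmatrix}0&0\\-B^T&\alpha Q\end{pmatrix},\quad U=\begin{pmatrix}0&-B\\0&\beta Q\end{pmatrix}.$$

Its iterates are defined by

$$(D-rL)\begin{pmatrix}x^{(k+1)}\\y^{(k+1)}\end{pmatrix}=\big[(1-\omega)D+(\omega-r)L+\omega U\big]\begin{pmatrix}x^{(k)}\\y^{(k)}\end{pmatrix}+\omega\begin{pmatrix}b\\q\end{pmatrix}.\tag{2}$$

Put

$$d=h-\alpha r,\qquad P=D-rL=\begin{pmatrix}A&0\\rB^T&dQ\end{pmatrix}.$$

The iteration is well defined exactly when $d\neq0$, which we assume throughout. The matrix in square brackets in (2) equals $P-\omega K$, so the iteration matrix is

$$M=I-\omega P^{-1}K.\tag{3}$$

The method is *convergent* if the iterates tend to the solution of (1) from every starting vector. Equivalently, every eigenvalue of $M$ has modulus less than one.

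The matrix $S=B^TA^{-1}B$ is positive definite. Hence $\det K=\det A\,\det(-S)\ne0$, and the eigenvalues $\mu_1,\dots,\mu_n$ of $J=Q^{-1}S$, listed with algebraic multiplicity, are nonzero. Set

$$\kappa_i=-d/\mu_i,\qquad i=1,\dots,n.$$

**Lemma 1.** *The characteristic polynomial of $K^{-1}P$ is*

$$(z-1)^{m-n}\prod_{i=1}^n\big(z^2-(r+\kappa_i)z+\kappa_i\big).\tag{4}$$

*Proof.* For $z\neq1$, block elimination gives

$$\begin{aligned}
\det(zK-P)&=\det\begin{pmatrix}(z-1)A&zB\\(z-r)B^T&-dQ\end{pmatrix}\\
&=(z-1)^m\det A\,\det\Big(-dQ-\frac{z(z-r)}{z-1}S\Big)\\
&=(z-1)^{m-n}\det A\,\det(-Q)\,\det\big(d(z-1)I+z(z-r)J\big).
\end{aligned}$$

The last matrix has the eigenvalues $d(z-1)+z(z-r)\mu_i=\mu_i\big(z^2-(r+\kappa_i)z+\kappa_i\big)$. Thus the polynomial $\det(zI-K^{-1}P)$ is a constant multiple of (4), and both are monic. □

**Theorem 1.** *Suppose that all eigenvalues of $Q^{-1}B^TA^{-1}B$ are real. The method (2) is convergent if and only if*

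$$\omega(\kappa_i+r-\omega)>0,\qquad(4-2\omega)\kappa_i-\omega(2r-\omega)>0\qquad(i=1,\dots,n)\tag{5}$$

*and, when $m>n$, also $0<\omega<2$.*

*Proof.* By (3), the eigenvalues of $M$ are the numbers $1-\omega/z$, where $z$ runs over the eigenvalues of the nonsingular matrix $K^{-1}P$. Since $|z|^2-|z-\omega|^2=\omega(2\operatorname{Re}z-\omega)$, the method is convergent exactly when

$$\omega(2z-\omega)\ \text{ has positive real part for every root } z \text{ of (4)}.$$

The factor $(z-1)^{m-n}$, present when $m>n$, gives the condition $\omega(2-\omega)>0$.

The roots of the $i$th quadratic factor have sum $r+\kappa_i$ and product $\kappa_i$. The two corresponding numbers $\omega(2z-\omega)$ therefore have

$$\text{sum }\ 2\omega(\kappa_i+r-\omega)\qquad\text{and product }\ \omega^2\big[(4-2\omega)\kappa_i-\omega(2r-\omega)\big].$$

These two numbers are either both real or complex conjugates. In either case, both have positive real part exactly when their sum and product are positive. This is (5). □

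Adding twice the first inequality of (5) to the second gives

$$4\kappa_i>\omega^2.\tag{6}$$

In particular, for a real spectrum, convergence forces every $\mu_i$ to have the sign opposite to that of $d$. Theorems 2 and 3 of [2] now follow together.

**Theorem 2** (Feng and Shao, with the range of $\omega$ supplied). *Suppose that $Q^{-1}B^TA^{-1}B$ has real eigenvalues $\mu_1\ge\dots\ge\mu_n$, and let $0<\omega<2$.*

(a) *If all $\mu_i<0$, the method (2) is convergent if and only if*

$$h-\alpha r>0,\qquad\frac{r-\omega}{h-\alpha r}>\frac1{\mu_n},\qquad\frac{2r-\omega}{h-\alpha r}<-\frac{4-2\omega}{\omega\mu_n}.\tag{7}$$

(b) *If all $\mu_i>0$, the method (2) is convergent if and only if*

$$h-\alpha r<0,\qquad\frac{r-\omega}{h-\alpha r}<\frac1{\mu_1},\qquad\frac{2r-\omega}{h-\alpha r}>-\frac{4-2\omega}{\omega\mu_1}.\tag{8}$$

*Proof.* Let $\mu$ be the eigenvalue of largest modulus, so that $\mu=\mu_n$ in (a) and $\mu=\mu_1$ in (b). By (6), convergence requires $d/\mu<0$, which is the first condition in (7) and (8). Under this condition, $-d/\mu$ is the smallest $\kappa_i$. As $0<\omega<2$, both inequalities in (5) are lower bounds for $\kappa_i$. They therefore hold for all $i$ exactly when

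$$r-\omega>\frac d\mu,\qquad 2r-\omega<-\frac{(4-2\omega)d}{\omega\mu}.$$

Divide by $d=h-\alpha r$, which is positive in (a) and negative in (b). □

The statements in [2] assume only $\omega\ne0$, and Section 3 shows that they are false in that generality. (We read the symbol $\gamma$ printed there as $r$, and the "first" eigenvalue as the largest.) No case is lost through the restriction in Theorem 2, because Theorem 1 settles all $\omega\notin(0,2)$. For those values the method is never convergent if $m>n$, and it is convergent exactly under (5) if $m=n$.

We also recover Corollary 2 of [2], as an equivalence and with the sign condition used in its proof made explicit.

**Corollary 1.** *Suppose that $Q^{-1}B^TA^{-1}B$ has real eigenvalues and spectral radius $\rho$. For $r=\omega$ and $\alpha=0$, the method (2) is convergent if and only if $h\mu_i<0$ for all $i$ and*

$$0<\omega<\frac4{1+\sqrt{1+4\rho/|h|}}.\tag{9}$$

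*Proof.* Here $d=h$, so the sign condition is necessary by (6). When it holds, (5) reads $\omega>0$ and $\omega^2<(4-2\omega)\kappa_i$ for all $i$. Any one of the latter inequalities forces $\omega<2$, so it suffices to test the smallest $\kappa_i$, namely $|h|/\rho$. Solving for $\omega$ gives (9). □

The argument does not require $Q$ to be symmetric or $J$ to be diagonalizable. The quadratic in (4) is the eigenvalue relation (12) of [2] after the substitution $\lambda=1-\omega/z$, and the savings over [2] are as follows.

- The determinant replaces Lemmas 1 and 2 and both directions of Theorem 1 of [2]. The values $\lambda=1$, $\lambda=1-\omega$ and $r=1$ need no separate discussion.
- In the variable $z$, Young's lemma is unnecessary. The two inequalities (5) appear directly, in place of the four inequalities (16) of [2].
- One computation covers both signs of the spectrum, and the sign condition follows from (5).

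## 3. Numerical examples

The following examples are exact and can be checked by hand. In each, $\alpha=0$ and $\beta=h$, so $d=h$.

The first example shows that (7) is not sufficient when $\omega\notin(0,2)$. Take

$$A=I_2,\quad B=(1,0)^T,\quad Q=-1,\quad h=4,\quad r=0,\quad\omega=3.$$

Then $\mu_n=-1$, and (7) consists of the true inequalities $4>0$, $-\frac34>-1$ and $-\frac34<-\frac23$. However, the second row of (2) is

$$x_2^{(k+1)}=-2x_2^{(k)}+3b_2,$$

so the method is not convergent.

The same failure occurs with $m=n$. Keep $h,r,\omega$, and take $A=B=I_2$ and $Q=-\operatorname{diag}(1,2)$. Again $\mu_n=-1$, so (7) holds. But the eigenvalue $\mu_1=-\frac12$ gives $\kappa_1=8$, for which the second expression in (5) equals $-7$.

The last example shows that, for $m=n$ and $\omega\notin(0,2)$, condition (7) need not be necessary either. Take

$$A=B=1,\quad Q=-1,\quad h=1,\quad r=-3,\quad\omega=-1.$$

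Then

$$M=\begin{pmatrix}2&1\\-4&-2\end{pmatrix},\qquad M^2=0,$$

so the method reaches the solution in two steps. The second inequality of (7) would require $-2>-1$. Theorem 1 gives the right answer, since $\kappa_1=1$ and both expressions in (5) equal $1$.

Replacing $(Q,h)$ by $(-Q,-h)$ leaves each iteration unchanged and gives the corresponding examples for (8). Thus (7) and (8) are exact on $0<\omega<2$, and Theorem 1 should be used outside that interval.
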